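# The Exact Dimension Required for Reproducible Consensus Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines when the random outputs of a dimensionality reduction method can be merged into a reproducible embedding. We call a consensus rule faithful if every output distance lies, up to a factor $L$, within the range of that distance over the input runs. For $n$ data points and sufficiently large $L$, we prove that faithful rules can remove variability, uniformly over the distribution of the runs, if and only if the output dimension is at least
$$
\left\lfloor \frac{1+\sqrt{8n-15}}{2}\right\rfloor .
$$
The lower bound holds for every $L$ and any number of runs. In particular, planar consensus fails from five points onward. The same number is the least dimension into which all Euclidean configurations can be reduced continuously with bounded distortion. The optimal rule solves one semidefinite program. We further prove that $\Theta(n)$ dimensions are required if the distances on which all runs agree must be kept exactly, whereas $O(\varepsilon^{-1}\sqrt n\log^2 n)$ dimensions suffice for $L=1+\varepsilon$.

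## 1 Introduction

Low-dimensional embeddings are a standard way to inspect high-dimensional data. Popular methods, including $t$-SNE and UMAP, optimize nonconvex losses and are often started at random (van der Maaten and Hinton, 2008; McInnes et al., 2018). Two analysts who use the same data and settings can therefore obtain different pictures.

A natural remedy is to merge many runs. Tomo and Yoneoka (2025) gave this idea a statistical formulation. They treat runs as independent samples from a law $\mu$ on a quotient space of configurations, and define the median consensus embedding (MCE) as their geometric median. Their main theorem states that MCE converges exponentially fast when the population median is unique.

However, the constants in that theorem depend on the unknown law. If $\mu$ is uniform on two embeddings and the number of runs is odd, MCE returns the more frequent one, so it is exactly as variable as a single run. One may hope that a better rule avoids such failures. A constant output is reproducible but ignores the runs. Returning the first run respects the runs but is not reproducible. The underlying question is whether any rule can do both.

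In this study, we show that the answer is decided by the output dimension. Our contributions are as follows.

1. We determine the exact dimension in which a reproducible consensus with bounded distortion exists, for every number of points. The lower bound covers discontinuous, randomized, and adaptively stopped rules.
2. We construct a rule attaining this dimension. It converges exponentially fast, uniformly over all laws and without a uniqueness assumption.
3. We prove that a reproducible rule that keeps unanimous distances exactly needs linearly many dimensions. For some law of planar runs, a planar rule with this property is reduced to choosing uniformly among $\Omega(n)$ different pictures.
4. We bound the dimension required for distortion $1+\varepsilon$.

Section 2 gives the setup and related works. Section 3 defines the proposed rule and states the main theorems. Section 4 develops the algorithm, Section 5 gives an illustration, and Section 6 discusses limitations. The proofs are in the appendices.

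## 2 Preliminaries and Related Works

We first describe the problem and then review the closest results.

### 2.1 Problem Setup

Let $n\ge3$. Following Tomo and Yoneoka (2025), we center each configuration $y\in\mathbb R^{n\times p}$, scale it to unit mean squared norm, and identify configurations that differ by an orthogonal map. We represent each class by its Gram matrix $yy^\top$. Thus, we define
$$
\mathcal G=\{G\succeq0:\ G\mathbf 1=0,\ \operatorname{tr}G=n\},\qquad
\mathcal G_p=\{G\in\mathcal G:\operatorname{rank}G\le p\}.
$$
For a pair $e=\{i,j\}$, let $b_e$ be the difference of the $i$th and $j$th coordinate vectors. The squared distance is $D_e(G)=b_e^\top Gb_e$, and the distance is $X_e(G)=\sqrt{D_e(G)}$. We have $\sum_eD_e(G)=n^2$ and $D_e(G)\le2n$. Embeddings are compared by the normalized Frobenius metric
$$
d(G,H)^2=\frac1{n^2}\sum_{i,j}\bigl(X_{ij}(G)-X_{ij}(H)\bigr)^2 .
$$

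A *consensus rule* is a measurable procedure that reads independent runs $G_1,G_2,\ldots\in\mathcal G_p$ with a common law $\mu$, stops after $m\ge1$ runs, and returns $\hat G\in\mathcal G_q$. It may use its own random numbers and choose $m$ adaptively. We require only that it stop almost surely for every $\mu$.

### 2.2 Dimensionality Reduction with Bounded Distortion

Any $n$ Euclidean points embed with distortion $1+\varepsilon$ in dimension $O(\varepsilon^{-2}\log n)$ (Johnson and Lindenstrauss, 1984). The optimal order is now known (Larsen and Nelson, 2017; Alon and Klartag, 2017; Jain, 2026). If the distortion may depend on $n$, one dimension suffices. These results treat each configuration separately, so nearby inputs may receive very different outputs.

The square root in our threshold is related to the rank bound of Barvinok (1995) and Pataki (1998) for semidefinite programs. That bound gives no reduction when all $\binom n2$ distances are constrained.

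### 2.3 Consensus Approaches and Their Limits

Consensus embeddings have been proposed by Tiwari et al. (2008), Viswanath and Madabhushi (2012), An and Tang (2025), and Sun et al. (2026), among others. To our knowledge, the dimension needed for a uniform stability guarantee has not been studied.

Two kinds of negative results are close to ours. Hundrieser et al. (2024) show that Fréchet means cannot be estimated uniformly near laws with nonunique means. This leaves open whether another target can be estimated. Topological social choice shows that continuous, symmetric, unanimous means do not exist on noncontractible connected finite complexes (Chichilnisky, 1980; Weinberger, 2004). This does not determine how far the output space must be enlarged. Applying topology to the output law of a randomized algorithm, as we do below, is familiar from replicable learning (Chase et al., 2023).

## 3 Proposed Method

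In this section, we formalize the two requirements, define our rule, and state the main results.

### 3.1 Definition of Faithfulness and Reproducibility

For $L\ge1$, a rule is *$L$-faithful* if, almost surely, every pair $e$ satisfies
$$
L^{-1}\min_{k\le m}X_e(G_k)\ \le\ X_e(\hat G)\ \le\ L\max_{k\le m}X_e(G_k).
$$
Thus, points that are close in every run stay close, and points that are apart in every run stay apart. A rule is *unanimous* if it keeps each distance that has the same value in all runs read. Any rule that selects one of the runs is $1$-faithful, and every $1$-faithful rule is unanimous.

The *instability* of a rule is
$$
V=\sup_\mu\ \mathbb E\,d(\hat G,\hat G')^2,
$$
where $\hat G$ and $\hat G'$ come from two independent executions. Let $q_{\rm rep}(n,p,L)$ be the least $q$ for which $L$-faithful rules with arbitrarily small $V$ exist.

We also consider a deterministic quantity. Let $q_{\rm cont}(n,L)$ be the least $q$ for which there is a continuous map $F:\mathcal G\to\mathcal G_q$ with
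$$
L^{-1}X_e(G)\le X_e(F(G))\le LX_e(G)\qquad\text{for all }G\text{ and }e. \tag{1}
$$

### 3.2 Semidefinite Consensus Embedding

Fix a symmetric matrix $C$ and a tolerance $\beta_e>1$ for each pair. Define
$$
K(G)=\{H\in\mathcal G:\ \beta_e^{-1}D_e(G)\le D_e(H)\le\beta_eD_e(G)\text{ for all }e\},
$$
$$
F(G)=\operatorname*{arg\,min}_{H\in K(G)}\ \operatorname{tr}(CH). \tag{2}
$$
The proposed consensus is
$$
\hat G=F(\bar G),\qquad \bar G=\frac1m\sum_{k=1}^mG_k. \tag{3}
$$
Problem (2) is convex and has no rank constraint. Low rank results from choosing a generic cost and giving different pairs different tolerances.

### 3.3 Theoretical Analysis

Define
$$
q^*(n)=\max\left\{r:\binom r2\le n-2\right\}=\left\lfloor\frac{1+\sqrt{8n-15}}2\right\rfloor .
$$

**Theorem 3.1 (Exact dimension).** *Let $n\ge3$ and $p\ge1$.*

*(i) If $q<q^*(n)$, every $L$-faithful rule satisfies $V\ge c(q,L)$, where $c(q,L)>0$ depends only on $q$ and $L$.*

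*(ii) There is $L_0(n)<\infty$ such that, for all $L\ge L_0(n)$,*
$$
q_{\rm rep}(n,p,L)=q_{\rm cont}(n,L)=q^*(n).
$$
*This dimension is attained by rule (3).*

The bound in (i) does not depend on the number of runs, so further computation cannot remove the instability. If no distortion is allowed, the threshold has a different order.

**Theorem 3.2 (Unanimity requires linear dimension).** *Suppose that $p\le q\le n/72$. Every unanimous rule satisfies*
$$
V\ge\frac{1}{144^2\,(q-p+1)} .
$$
*If $q=p$, there is a law $\mu$ under which its output is uniformly distributed on more than $n/36$ embeddings with mutual distances at least $1/144$. Consequently, for all $n\geq 3$ and $p\geq 1$,*
$$
n/72<q_{\rm rep}(n,p,1)\le n-1 .
$$

Any fixed tolerance restores the square-root order, up to logarithms.

**Theorem 3.3 (Small distortion).** *There are absolute constants $c,c'>0$ such that, for $0<\varepsilon\le1$,*
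$$
c\sqrt{n\min\{p,n,\varepsilon^{-2}\}}\ \le\ q_{\rm rep}(n,p,1+\varepsilon)\ \le\ q_{\rm cont}(n,1+\varepsilon)\ \le\ c'\,\frac{\sqrt n\log^2n}{\varepsilon}.
$$

## 4 Algorithm Construction

We now establish the properties of (2) that give the upper bounds.

### 4.1 Properties of the Optimization Problem

**Proposition 4.1 (Uniqueness and continuity).** *For Lebesgue-almost every $C$, the following holds for all tolerances $\beta_e>1$. Problem (2) has a unique solution for every $G\in\mathcal G$, and $F$ is continuous.*

We call $C$ *generic* if it lies in the full-measure set specified in Appendix D. By construction, $F$ satisfies (1) with $L=\max_e\sqrt{\beta_e}$.

**Proposition 4.2 (Rank of the solution).** *Let $C$ be generic.*

*(a) Assign distinct primes $\ell_e$ to the pairs and put $\beta_e=\ell_e^{\,j}$. For all sufficiently large integers $j$, we have $\operatorname{rank}F(G)\le q^*(n)$ for every $G$.*

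*(b) Let $0<\varepsilon\le1$ and $\delta=\varepsilon/(6\log n)$. Put $\beta_e=\exp(\varepsilon-\delta\xi_e)$, where the $\xi_e$ are independent standard exponential variables. With probability at least $1-1/n$, all $\beta_e$ exceed $1$ and $\operatorname{rank}F(G)\le c'\varepsilon^{-1}\sqrt n\log^2n$ for every $G$ simultaneously.*

**Proposition 4.3 (Uniform consistency with exponential rate).** *Let $F:\mathcal G\to\mathcal G_q$ be any continuous map satisfying (1). Then rule (3) is $L$-faithful. For every $t>0$, there is $\eta>0$ such that, for all $\mu$ and $m$,*
$$
\Pr\bigl(d(\hat G,F(\mathbb EG_1))\ge t\bigr)\le n^2\exp(-m\eta).
$$
*In particular, $q_{\rm rep}(n,p,L)\le q_{\rm cont}(n,L)\le n-1$.*

### 4.2 Implementation Algorithm

The cost and tolerances are chosen once for each $n$ and are part of the definition of the rule. Once they satisfy the propositions, the rule is deterministic, and its guarantees hold even for laws chosen with knowledge of them.

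> **Algorithm 1: Semidefinite consensus embedding**
>
> **Input:** runs $y_1,\ldots,y_m$, a generic $C$, and tolerances from Proposition 4.2.
>
> 1. Center and scale each run.
> 2. Compute $\bar G=m^{-1}\sum_ky_ky_k^\top$.
> 3. Solve (2) at $\bar G$ to obtain $\hat G$.
> 4. Factor $\hat G=\hat y\hat y^\top$ and return $\hat y$.

Step 2 takes $O(mpn^2)$ operations. Step 3 is a semidefinite program of order $n$ with $n(n-1)$ inequalities, whatever the value of $m$. Our statements concern its exact solution.

## 5 Illustration

The smallest planar obstruction has five points. Consider runs on a line, with positions $0,1,x_1,x_2,x_3$. In the consensus, follow three vectors:

- the vector joining the points at $0$ and $1$;
- the vector joining the two extreme points of $\{0,1,x_1\}$;
- the vector joining the two extreme points of $\{0,1,x_2,x_3\}$.

Faithfulness keeps these vectors away from zero. The three free positions can be tuned, with a small random perturbation, so that the three mutual inner products all have mean zero. Three nonzero planar vectors cannot be mutually orthogonal, so the inner products must fluctuate. Appendix A makes this argument precise.

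The table lists some thresholds. The last two columns are the sample sizes used in the experiments of Tomo and Yoneoka (2025).

| $n$ | 3–4 | 5–7 | 8–11 | 100 | 718 | 1682 |
|---|---|---|---|---|---|---|
| $q^*(n)$ | 2 | 3 | 4 | 14 | 38 | 58 |

## 6 Discussion

In this study, we determined the dimension in which a consensus can be both faithful and reproducible. It is exactly $q^*(n)\sim\sqrt{2n}$ for large distortion and has order $n$ for no distortion. A reproducible planar consensus therefore needs an assumption on the runs, or must sometimes contradict all of them.

The lower bounds concern the worst law. They do not say that $t$-SNE or UMAP produces such a law on a particular dataset, and they are compatible with consistency for each fixed law. They exclude a stability guarantee that is valid before the law is known.

Several questions remain. We give no explicit values for $L_0(n)$ or $\eta$. Theorem 3.3 has a logarithmic gap, and its dependence on $\varepsilon$ is not determined when $p$ is much smaller than $\varepsilon^{-2}$. The numerical behavior of Algorithm 1 is also left for future work.

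## A Proof of Theorem 3.1

We first establish two lemmas.

**Lemma A.1.** *For any rule, the law of $\hat G$ depends continuously on $\mu$ in total variation.*

*Proof.* Execute the rule under $\mu$ and $\mu'$ with the same internal randomness and optimally coupled runs. For every $k$, the outputs differ with probability at most $\Pr_\mu(m>k)+k\,\mathrm{TV}(\mu,\mu')$. The first term tends to zero as $k\to\infty$. ∎

Let $\Theta=S^{k_1}\times\cdots\times S^{k_N}$, let $g:\Theta\to\mathcal G_p$ be measurable, and let $\gamma>0$. Given $\theta\in\Theta$, draw $\vartheta_a$ independently and uniformly from the points of $S^{k_a}$ within distance $\gamma$ of $\{\theta_a,-\theta_a\}$. Let $\mu_\theta$ be the law of $g(\vartheta)$.

A *test matrix* is a continuous function $\Phi(\theta)\in\mathbb R^{n\times N}$ such that negating $\theta_a$ negates its column $\phi_a$ and fixes its other columns. Put $Z=\Phi^\top\hat G\Phi$, where the rule is executed under $\mu_\theta$.

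**Lemma A.2.** *If $k_a\ge a-1$ for all $a$, then $\mathbb EZ$ is diagonal for some $\theta$. If $k_a=2N-1$ for all $a$, we may also require that $\theta_1,\ldots,\theta_N$ be orthonormal.*

*Proof.* The law $\mu_\theta$ is continuous in total variation and is unchanged when any $\theta_a$ is negated. By Lemma A.1, each $\mathbb EZ_{ab}$ with $a<b$ is continuous, odd in $\theta_a$ and $\theta_b$, and even in the other variables. In the second case, $\langle\theta_a,\theta_b\rangle$ has the same properties. We thus have $h$ such functions for each pair, where $h=1$ or $2$.

We now use a standard characteristic class computation (Fadell and Husseini, 1988; Blagojević and Karasev, 2012). The functions form a section of $\bigoplus_{a<b}(\zeta_a\otimes\zeta_b)^{\oplus h}$ over $\prod_a\mathbb{RP}^{k_a}$, where $\zeta_a$ is the tautological line bundle of the $a$th factor. The top Stiefel–Whitney class is
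$$
\prod_{a<b}(t_a+t_b)^h\ \in\ \mathbb F_2[t_1,\ldots,t_N]/(t_1^{k_1+1},\ldots,t_N^{k_N+1}).
$$
The lexicographically leading monomial $\prod_at_a^{h(a-1)}$ has coefficient one and survives in the quotient. Hence the section has a zero. ∎

Suppose that $\mathbb EZ$ is diagonal and that more than $q$ of its diagonal entries are at least $z>0$. Since $\operatorname{rank}Z\le q$, the matrix $Z$ annihilates a unit vector supported on those coordinates. Thus $\|Z-\mathbb EZ\|_F\ge z$, and an independent copy $Z'$ satisfies
$$
\mathbb E\|Z-Z'\|_F^2\ge2z^2. \tag{4}
$$

*Proof of Theorem 3.1.* Part (ii) follows from part (i) and Propositions 4.1–4.3. To prove (i), put $N=q+1$ and $n_0=\binom N2+2$, so that $n_0\le n$.

**The runs.** Use the $n_0$ labels $o$, $o'$, and $(a,i)$ with $1\le i<a\le N$. Divide the data points into one group per label, each of size at least $n/(2n_0)$. Members of a group share a position in every run. Let $B_a$ consist of $o$, $o'$, and the labels $(a,i)$ with $i<a$.

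For $\theta_a=(\theta_{a0},\ldots,\theta_{a,a-1})\in S^{a-1}$, define a function on $B_a$ by
$$
t_a(o)=0,\qquad t_a(o')=\theta_{a0},\qquad t_a(a,i)=\theta_{ai}.
$$
Then $\max t_a-\min t_a\ge N^{-1/2}$.

Let $0<\gamma<1$, and put $s(u)=\operatorname{sgn}(u)\max\{|u|,\gamma\}$ with $\operatorname{sgn}(0)=1$. The run $g(\vartheta)$ is the one-dimensional configuration
$$
x(o)=0,\qquad x(o')=1,\qquad x(a,i)=\vartheta_{ai}/s(\vartheta_{a0}),
$$
centered and multiplied by its normalizing factor $\lambda(\vartheta)$. Put $\kappa_a(\vartheta)=\lambda(\vartheta)/|s(\vartheta_{a0})|$.

On $B_a$, the function $s(\vartheta_{a0})x$ is uniformly within $2\gamma$ of either $t_a$ or $-t_a$. Hence the distance between labels $u,v\in B_a$ in the run is
$$
\kappa_a(\vartheta)\bigl(|t_a(u)-t_a(v)|+\omega\bigr),\qquad |\omega|\le4\gamma. \tag{5}
$$

**The scales.** The maximum of $|s(\vartheta_{a0})x|$ on $B_a$ lies in $[N^{-1/2},1]$. Because of the group sizes and $x(o)=0$, the standard deviation of $x$ lies between $\max|x|/(2\sqrt{n_0})$ and $\max|x|$. Therefore, $\lambda(\vartheta)$ is comparable to $\min_b|s(\vartheta_{b0})|$, with constants depending only on $q$. Moreover, $|s(\vartheta_{b0})|/|s(\theta_{b0})|\in[1/2,2]$.

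Writing $\kappa_a=\kappa_a(\theta)$, we obtain
$$
\kappa_a/M\le\kappa_a(\vartheta)\le M\kappa_a, \tag{6}
$$
where $M$ depends only on $q$. Since $\max|x|\le1/\gamma$, we also have $\kappa_a\ge\gamma$.

**The test matrix.** Let $\rho_a^+$ be the probability vector that gives label $u\in B_a$ a weight proportional to $(t_a(u)-\max t_a+\gamma)_+$, spread evenly over its group. Define $\rho_a^-$ in the same way from $-t_a$. The columns $\phi_a=\rho_a^+-\rho_a^-$ form a test matrix.

By (5), (6), and faithfulness, the support of each $\rho_a^\pm$ has diameter at most $5\gamma ML\kappa_a$ in the consensus. The two supports contain a maximizer and a minimizer of $t_a$, respectively. Hence
$$
\sqrt{Z_{aa}}\ \ge\ \kappa_a\left(\frac{N^{-1/2}-4\gamma}{ML}-10\gamma ML\right).
$$
Choose $\gamma$, depending only on $q$ and $L$, so that the bracket is positive. Then $Z_{aa}\ge z(q,L)>0$ for every $a$ and $\theta$. By Lemma A.2, inequality (4) holds for some $\theta$.

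**Conclusion.** Since $\phi_a\perp\mathbf 1$,
$$
Z_{ab}=-\tfrac12\sum_{i,j}\phi_a(i)\phi_b(j)D_{ij}(\hat G).
$$
We have $|\phi_a(i)|\le2n_0/n$. All distances in the runs are at most $2\sqrt{2n_0}$, so those in the consensus are at most $2L\sqrt{2n_0}$. The Cauchy–Schwarz inequality now gives $\|Z-Z'\|_F\le M'd(\hat G,\hat G')$, where $M'$ depends only on $q$ and $L$. Together with (4), this proves (i). ∎

## B Proof of Theorem 3.2

We construct runs whose unanimous distances force the consensus to be a convex combination of their Gram matrices. The construction uses braced parallelograms, a device from the theory of linkages (Kapovich and Millson, 2002).

*Proof.* Let $N$ be the largest power of two with $18N\le n$. Then $N>n/36\ge2q$.

**The runs.** Define sign functions on $\{1,\ldots,N\}$ by
$$
\alpha_k(a)=2\cdot\mathbb 1[a=k]-1,\qquad P_k(a)=2\cdot\mathbb 1[a\le k]-1 .
$$
Thus $P_0=-1$, $P_N=1$, and $P_k=P_{k-1}+\alpha_k+1$. Let $h_1,\ldots,h_N$ be the rows of a Hadamard matrix $\mathsf H$. Let $\mathcal S$ be the list of the $3N$ functions $\alpha_k$, $P_{k-1}$, and $h_k$ for $1\le k\le N$.

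Introduce one data point for each of the $16N+2$ listed functions
$$
0,\quad1,\qquad \pm\sigma,\quad1\pm\sigma\quad(\sigma\in\mathcal S),\qquad \pm P_{k-1}\pm\alpha_k\quad(1\le k\le N).
$$
Run $a$, denoted by $G^{(a)}$, places the point $f$ at $f(a)$ on the first axis of $\mathbb R^p$. Add $p-1$ fixed anchors at the other coordinate unit vectors, and place all remaining points at the origin.

Every run has the same multiset of positions, contained in a ball of radius $2$. The runs therefore share a normalizing factor of at least $1/2$, which we undo until the final step. The distance between $f$ and $f'$ is unanimous whenever $|f-f'|$ is constant.

Write $\hat f$ for the consensus position of $f$. Translate so that $\hat0=0$, and put $v=\hat1$. The vectors $v$ and $\hat\sigma$ have unit length, and $\hat P_0=-v$.

**Parallelograms.** Suppose that $|f|$ is constant, $\sigma\in\mathcal S$, and $f$ and $f\pm\sigma$ are data points. Their mutual distances $1,1,2$ force $\widehat{f\pm\sigma}=\hat f\pm u$ for some vector $u$. For $f=0$, we have $u=\hat\sigma$. In general, the distances from $f\pm\sigma$ to $\pm\sigma$ give $\|\hat f\pm(u-\hat\sigma)\|=\|\hat f\|$. Adding the squares of these two equations gives $u=\hat\sigma$. Therefore,
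$$
\widehat{f\pm\sigma}=\hat f\pm\hat\sigma. \tag{7}
$$

**Orthogonality.** Suppose that $\sigma,\sigma'\in\pm\mathcal S$ never equal $1$ simultaneously. Then the points $1+\sigma$ and $-\sigma'$ are at distance $1$ in every run. By (7), $\|v+\hat\sigma+\hat\sigma'\|=1$, or equivalently
$$
\langle v+\hat\sigma,\ v+\hat\sigma'\rangle=0. \tag{8}
$$
Thus the vectors $z_k=(v+\hat\alpha_k)/2$ are mutually orthogonal. Put $\lambda_k=\|z_k\|^2=\langle z_k,v\rangle$. Bessel's inequality gives $\sum_k\lambda_k\le1$.

The points $P_k$ and $P_{k-1}+\alpha_k$ are at distance $1$. Hence (7) gives
$$
\langle\hat P_k-\hat P_{k-1},v\rangle\le1+\langle\hat\alpha_k,v\rangle=2\lambda_k .
$$
The left sides sum to $2$. Therefore, $\sum_k\lambda_k=1$ and $v=\sum_kz_k$.

**Rigidity.** Applying (8) to $\alpha_k$ and $-\sigma(k)\sigma$ gives $\langle\hat\sigma,z_k\rangle=\sigma(k)\lambda_k$. The unit vectors $\hat\sigma$ and $\sum_k\sigma(k)z_k$ thus have inner product one, so they coincide. By (7), $\hat f=\sum_kf(k)z_k$ for every listed function $f$.

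Each anchor has distance $1$ from $0$, and distance $\sqrt2$ from the other anchors, from $1$, and from every $\alpha_k$. The anchors are therefore orthonormal and orthogonal to all $z_k$. It follows that
$$
\hat G=\sum_k\lambda_kG^{(k)},\qquad |\operatorname{supp}\lambda|\le q-p+1 .
$$

**Choice of the law.** Identify the laws on the $N$ runs with the probability simplex. If run $k$ has probability zero, the points $\alpha_k$ and $P_0$ coincide in every run read, so $\lambda_k=0$. By Lemma A.1, $\mu\mapsto\mathbb E_\mu\lambda$ is therefore a continuous self-map of the simplex that sends each face into itself. On the boundary it is homotopic to the identity by linear interpolation, so it is surjective.

Choose $\mu$ with $\mathbb E\lambda=(1/N,\ldots,1/N)$. For an independent copy $\lambda'$,
$$
\mathbb E\|\lambda-\lambda'\|^2\ge2\left(\frac1{q-p+1}-\frac1N\right)\ge\frac1{q-p+1}.
$$
If $q=p$, then $\lambda$ is a vertex of the simplex and is uniformly distributed.

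Finally, the squared distance between $\hat h_j$ and $\hat h_l$ is $2-2(\mathsf H\operatorname{diag}(\lambda)\mathsf H^\top)_{jl}$. Replacing $\lambda$ by $\lambda'$ changes this matrix by $2N\|\lambda-\lambda'\|$ in Frobenius norm. These distances are at most $2$, so the unsquared matrix changes by at least $N\|\lambda-\lambda'\|/2$. Restoring the normalization gives
$$
d(\hat G,\hat G')\ge\frac{N}{4n}\|\lambda-\lambda'\|\ge\frac{\|\lambda-\lambda'\|}{144}.
$$
This proves the first two claims. The last follows from the case $p=1$, the inclusion $\mathcal G_1\subset\mathcal G_p$, and Proposition 4.3. ∎

## C Proof of Theorem 3.3

*Proof.* The upper bounds follow from Propositions 4.1–4.3, since $\exp(\varepsilon/2)\le1+\varepsilon$.

For the lower bound, put $r=\lfloor\min\{p,n/4,2^{-11}\varepsilon^{-2}\}\rfloor$. If $r=0$, Theorem 3.1(i) suffices. Otherwise, put
$$
B=\lfloor\sqrt{n/(4r)}\rfloor,\qquad N=Br\ge\sqrt{nr}/4,\qquad s=2N .
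$$
Divide $\theta_1,\ldots,\theta_N\in S^{s-1}$ into $B$ blocks of $r$ vectors. For each block, let $R\in\mathbb R^{s\times r}$ have these vectors as columns. From its rows $R_i$, define
$$
w_i=\max\{\|R_i\|,\sqrt{r/s}\},\qquad x_i=R_i/w_i .
$$
Then $\|x_i\|\le1$ and $\sum_iw_i^2\le2r$.

The run $g(\theta)$ consists of the points $\pm x_i$ from all blocks. There are $2sB\le n$ of them, and the remaining points are placed at the origin. Its normalizing factor $\lambda\ge1$ and its within-block distances are continuous in $\theta$ and unchanged when any $\theta_a$ is negated. Choose $\gamma$ so that, for all $\theta$, the within-block squared distances under $\mu_\theta$ are within $\varepsilon$ of those of $g(\theta)$.

For a $(1+\varepsilon)$-faithful rule, each within-block squared distance of the output, divided by $\lambda^2$, is then within $16\varepsilon$ of its value among the points $\pm x_i$. Let $u_i$ be the difference of the consensus positions of $x_i$ and $-x_i$, divided by $2\lambda$. Polarization gives
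$$
\langle u_i,u_j\rangle=\langle x_i,x_j\rangle+E_{ij},\qquad|E_{ij}|\le8\varepsilon .
$$

Choose the test vector $\phi_a$ that extracts $\sum_i\theta_{ai}w_iu_i$ from the block containing $a$. By Lemma A.2, there are orthonormal $\theta_a$ for which $\mathbb EZ$ is diagonal. With $W=\operatorname{diag}(w_i)$, each diagonal block of $Z$ equals $I_r+R^\top WEWR$, and
$$
\|R^\top WEWR\|_F^2\le(16\varepsilon r)^2\le r/8 .
$$
The same bound holds for the mean of this error matrix. Hence at least $N/2$ diagonal entries of $\mathbb EZ$ are at least $1/2$.

If $q<N/2$, inequality (4) holds with $z=1/2$. The matrix $Z$ is Lipschitz in $\hat G$ with respect to $d$, with a constant independent of $\theta$ and of the rule. Thus $V$ is bounded away from zero, and $q_{\rm rep}(n,p,1+\varepsilon)\ge N/2\ge\sqrt{nr}/8$. ∎

## D Proof of Proposition 4.1

We use generic dual nondegeneracy, as in Alizadeh et al. (1997). The point needed here is that one cost works for all right-hand sides.

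*Proof.* For a partition $\pi$ of the data points into at least two classes, let $E_\pi$ be the space of vectors in $\mathbf 1^\perp$ that are constant on each class. The symmetric forms on $E_\pi$ with nullity $r$ form a manifold $\mathcal M_r$ of codimension $\binom{r+1}2$. Its tangent space at $S$ consists of the forms $SA+A^\top S$.

For a set $T$ of pairs, consider the map
$$
(S,w)\ \longmapsto\ S-\Bigl(w_0I+\sum_{e\in T}w_eb_eb_e^\top\Bigr)\Big|_{E_\pi}
$$
on $\mathcal M_r\times\mathbb R^{|T|+1}$. We call $C$ *generic* if $C|_{E_\pi}$ is a regular value for all $\pi$, $r$, and $T$. There are finitely many choices, so Sard's theorem shows that almost every $C$ is generic.

**Uniqueness.** Given $G$, let $\pi$ be its partition into coincident points. Every $H\in K(G)$ has range in $E_\pi$, so we work on this space and discard the vacuous constraints within classes. Mixing $G$ with a small amount of the identity, normalized to trace $n$, gives a strictly feasible point.

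Semidefinite duality therefore provides a set $T$ and multipliers $w$ such that
$$
S=\Bigl(C+w_0I+\sum_{e\in T}w_eb_eb_e^\top\Bigr)\Big|_{E_\pi}\succeq0 \tag{9}
$$
has the following properties. Every minimizer $H$ satisfies $SH=0$. For each $e\in T$, all minimizers attain the same one of the two bounds on $D_e$.

The difference of two minimizers is thus orthogonal to $I$, to $b_eb_e^\top$ for $e\in T$, and to the tangent space at $S$. By genericity, these span all symmetric forms. Hence the difference is zero.

**Continuity.** Let $G^l\to G$. Every limit point of $F(G^l)$ lies in $K(G)$. For $0<s<1$, put $H^s=(1-s)F(G)+sG$. It satisfies the constraints strictly on all pairs separated by $\pi$.

Let $P$ be the orthogonal projection onto the vectors with zero sum on each class. Then $PGP=0$. Define
$$
H^{s,l}=\Bigl(1-\frac{\operatorname{tr}(PG^lP)}n\Bigr)H^s+PG^lP .
$$
This matrix belongs to $\mathcal G$ and tends to $H^s$. Its distances within classes equal those of $G^l$. The other constraints of $K(G^l)$ hold for large $l$ by strictness.

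Every limit point of $F(G^l)$ therefore has cost at most $\operatorname{tr}(CH^s)$. Letting $s\to0$ and using uniqueness gives $F(G^l)\to F(G)$. ∎

## E Proof of Proposition 4.2

Configurations with distinct points are dense, and $F$ is continuous. It therefore suffices to bound the rank when $G$ has distinct points, in which case $E_\pi=\mathbf 1^\perp$.

Let $H=F(G)$, take $T$, $w$, and $S$ from (9), and let $r$ be the nullity of $S$. Then $\operatorname{rank}H\le r$. Let $W_{T,r}$ be the semialgebraic set of multipliers for which the form in (9) has nullity $r$. By the regular value theorem,
$$
0\le\dim W_{T,r}=|T|+1-\binom{r+1}2. \tag{10}
$$

*Proof of (a).* The idea is to count independent orders of magnitude as $j\to\infty$.

Suppose that the claim fails for infinitely many $j$. Choose a counterexample for each such $j$. Pass to a subsequence on which $T$, the attained bounds, and $r>q^*(n)$ are constant.

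Let $\mathbb K$ be the ultrapower of $\mathbb R$ along a nonprincipal ultrafilter on this subsequence. It is a real closed field. The sequences define $G$, $H$, $w$, and $\beta_e$ over $\mathbb K$, and these satisfy the same first-order statements as their terms.

Let $\nu$ be the natural valuation on $\mathbb K$. Thus $\nu(xy)=\nu(x)+\nu(y)$, and $\nu(x)=\nu(y)$ exactly when $|x/y|$ lies between two positive real numbers. The value group is a vector space over $\mathbb Q$.

We use one elementary fact. Nonzero vectors whose norms have distinct valuations cannot sum to zero, because the largest norm exceeds the sum of the others. Applied to monomials, this shows that elements with $\mathbb Q$-independent valuations are algebraically independent over $\mathbb R$. This is a special case of the inequality of Abhyankar (1956).

**The multipliers.** Let $\mathbb F=\mathbb R(w)$, and let $\Lambda$ be the $\mathbb Q$-span of $\nu(\mathbb F\setminus\{0\})$. Any $\dim W_{T,r}+1$ coordinates satisfy a nonzero real polynomial equation on $W_{T,r}$, and hence at $w$. The transcendence degree of $\mathbb F$ over $\mathbb R$ is therefore at most $\dim W_{T,r}$. By the preceding fact and (10),
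$$
\dim_{\mathbb Q}\Lambda\le|T|+1-\binom{r+1}2 .
$$

**The output distances.** The kernel of $S$ has a basis $U\in\mathbb F^{n\times r}$. Since it contains the range of $H$, we can write $H=UMM^\top U^\top$ over $\mathbb K$. Thus
$$
X_e(H)=\|M^\top U^\top b_e\|>0 .
$$
Any $r+1$ of the vectors $U^\top b_e\in\mathbb F^r$ satisfy a nontrivial linear relation over $\mathbb F$. After applying $M^\top$, two nonzero terms of this relation must have norms with equal valuations. Hence the values $\nu(X_e(H))$ lie in at most $r$ cosets of $\Lambda$.

One of these cosets is $\Lambda$ itself, because $1\le\max_eD_e(H)\le2n$. Therefore,
$$
\dim_{\mathbb Q}\operatorname{span}_e\nu(D_e(H))\le\dim_{\mathbb Q}\Lambda+r-1\le|T|-\binom r2. \tag{11}
$$

**The input distances.** Take a minimum spanning tree of the configuration $G$. Each distance is within a factor $n$ of the longest edge on the corresponding tree path. Thus $\nu(D_e(G))$ takes at most $n-1$ values. One of them is zero by normalization, so
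$$
\dim_{\mathbb Q}\operatorname{span}_e\nu(D_e(G))\le n-2. \tag{12}
$$

**Conclusion.** For $e\in T$, we have $\nu(D_e(H))-\nu(D_e(G))=\pm\nu(\beta_e)$. A nontrivial product of integer powers of the tolerances has the form $x^j$ for a positive rational $x\ne1$, so it tends to $0$ or $\infty$. The values $\nu(\beta_e)$ are therefore independent over $\mathbb Q$. By (11) and (12),
$$
|T|\le|T|-\binom r2+n-2 .
$$
This contradicts $r>q^*(n)$. ∎

*Proof of (b).* We use the memorylessness of exponential shifts, as in Miller et al. (2013). With probability at least $1-1/(2n)$, all $\xi_e\le3\log n$, and then $\log\beta_e\ge\varepsilon/2$.

Let $\mathcal F$ be the set of vectors $f_e=|\log(D_e(H)/D_e(G))|$ with $\|f\|_\infty\le\varepsilon$, where $G,H\in\mathcal G$ have distinct points. We first cover $\mathcal F$.

By the Johnson–Lindenstrauss lemma, $G$ and $H$ have realizations $x$ and $y$ in dimension $p_0=O(\delta^{-2}\log n)$ whose squared distances are correct within factors $\exp(\pm\delta/4)$. The signs of the quadratic polynomials
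$$
\|y_i-y_j\|^2-\exp(l\delta)\|x_i-x_j\|^2,\qquad l\in\mathbb Z,\quad|l|\le\varepsilon/\delta+2,
$$
determine $f$ within $\delta$ in every coordinate.

A family of $s$ polynomials of degree at most $\Delta$ in $k$ variables has at most $(22\Delta s)^k$ sign patterns, zeros included (Warren, 1968; Goldberg and Jerrum, 1995). Here $s=O(n^2\log n)$ and $k=2np_0$. Hence $\mathcal F$ has a deterministic $\delta$-cover $\mathcal N$ in the maximum norm with
$$
\log|\mathcal N|=O(\varepsilon^{-2}n\log^4n).
$$

Fix $g\in\mathcal N$. Call a pair *near* if $\log\beta_e\le g_e+\delta$, and *violated* if $\log\beta_e<g_e-\delta$. Conditionally on the set of near pairs, they are violated independently, each with probability at least $\exp(-2)>1/8$. Thus the probability that at least $k_0$ pairs are near and none is violated is at most $\exp(-k_0/8)$.

Take $k_0=\lceil8\log(2n|\mathcal N|)\rceil$. With probability at least $1-1/(2n)$, this event occurs for no $g\in\mathcal N$.

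Now let $H=F(G)$, and choose $g\in\mathcal N$ within $\delta$ of the corresponding $f$. Feasibility gives $f_e\le\log\beta_e$, so no pair is violated. Every pair in $T$ is near. Hence $|T|<k_0$, and (10) gives
$$
r\le\sqrt{2k_0}=O(\varepsilon^{-1}\sqrt n\log^2n).\qquad∎
$$

## F Proof of Proposition 4.3

*Proof.* The distance $X_e(\bar G)$ is the root mean square of the distances in the runs, so it lies between their minimum and maximum. Faithfulness follows from (1).

Since $\mathcal G$ is compact, $F$ is uniformly continuous. Hence there is $u>0$ such that $\max_e|D_e(G)-D_e(G')|<u$ implies $d(F(G),F(G'))<t$. Because $0\le D_e\le2n$, Hoeffding's inequality and a union bound give
$$
\Pr\bigl(d(\hat G,F(\mathbb EG_1))\ge t\bigr)\le n^2\exp\bigl(-mu^2/(2n^2)\bigr).
$$
As $d$ is bounded, $V\to0$ when $m\to\infty$. This gives $q_{\rm rep}\le q_{\rm cont}$, and the identity map gives $q_{\rm cont}\le n-1$. ∎
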